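# Interpolating Curves Minimizing the $L^\infty$ Norm of the $m$th Derivative: Sharp Comparison with Scalar and Linear Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A curve through prescribed points of the Euclidean space $\mathbb R^n$ whose $m$th derivative has least $L^\infty$ norm cannot in general be found one coordinate at a time. We determine the worst-case size of this coupling for $m\ge2$, over all finite sets of distinct nodes. The optimal value exceeds that of the worst scalar projection of the data by a factor of order at most $\sqrt{\min\{n,\log m\}}$. One local linear scheme, applied to each coordinate, comes within a factor of order $\log m$ of the optimal value. Both orders are attained. We also show that runs of $O(m^5/\varepsilon)$ consecutive nodes determine the optimal value within a factor $1+\varepsilon$, for $0<\varepsilon\le1$. The main tool is an extension theorem for operators on weak Chebyshev subspaces of $L^1$.

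**Key words:** Interpolation, splines, Favard's problem, minimal projections, total positivity, finiteness principle.

**MSC 2020:** Primary 41A05, 41A15; Secondary 41A44, 15B48, 46B07, 65D05.

## 1 Introduction

Let $N\ge m\ge2$. Given nodes $t_0<\dots<t_N$ and data $p=(p_0,\dots,p_N)$ with $p_i\in\mathbb R^n$, consider

$$
\text{(P1)}\qquad \alpha(p):=\min\ \operatorname*{ess\,sup}_{t}\|z^{(m)}(t)\|\quad\text{subject to}\quad z(t_i)=p_i,\quad i=0,\dots,N .
$$

Here $\|\cdot\|$ is the Euclidean norm, and $z:\mathbb R\to\mathbb R^n$ ranges over curves with Lipschitz $(m-1)$st derivative.

The scalar problem was posed by Favard [5], and Karlin [12] showed that it has a perfect spline solution. Micchelli [16] treated curves. For $m=2$, Kaya and Noakes [13] derived closed forms for nonsingular optimal curves. Their formulas show how much changes when $n\ge2$: the coordinates are coupled, the curve need not be piecewise polynomial, and its parameters come from a nonlinear program involving all the data.

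This raises two questions. The first is how much larger the optimal value for a curve can be than the scalar theory predicts. Put

$$
\beta(p):=\max_{\|a\|=1}\alpha(\langle a,p\rangle),
$$

where $\langle a,p\rangle$ denotes the scalar data $\langle a,p_i\rangle$. Projecting a curve gives $\beta\le\alpha$, and solving for the coordinates separately gives $\alpha\le\sqrt n\,\beta$. Let $\Gamma(m,n)$ be the supremum of $\alpha(p)/\beta(p)$ over all $N$, all nodes and all data with $\beta(p)>0$.

The second question is how much is lost by giving up nonlinear optimization. A *linear scheme with factor* $\lambda$ is a linear map $L$ from scalar data to interpolants such that $\|(Lp)^{(m)}\|_\infty\le\lambda\,\alpha(p)$ for all $p$. It may depend on the nodes. Applied coordinatewise, it has the same factor for curves. Let $\Lambda(m)$ be the infimum of the factors that can be achieved for every set of nodes.

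The classical result on both questions uses the divided differences $D_i(p):=m!\,[t_i,\dots,t_{i+m}]p$.

**Theorem 1** (Favard [5], de Boor [1, 2]) *For each $m$ there is a constant $c_m$ such that every set of nodes admits a linear interpolation map $L$ with $\|(Lp)^{(m)}\|_\infty\le c_m\max_i|D_i(p)|$ for all scalar data.*

Hence $\Gamma(m,n)\le\Lambda(m)\le c_m$. However, $c_m$ must grow exponentially [1]. The B-spline estimates of Scherer and Shadrin [20] give the bound $m2^m$, which Zhong [25] recently lowered to $O(2^m\sqrt m\log m)$. Shadrin's theorem on orthogonal spline projectors [22] provides another scheme whose factor is independent of the nodes, namely spline interpolation of degree $2m-1$. Its worst-case factor is at least $2m-1$, so that route cannot give sublinear growth.

We answer both questions up to absolute constants. Theorem 5 and Examples 1 and 2 give

$$
\Gamma(m,n)\asymp\sqrt{\min\{n,\log m\}},\qquad \Lambda(m)\asymp\log m\qquad(m\ge2,\ n\ge1). \tag{1}
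$$

The square root depends on the Euclidean structure. If arbitrary norms and dimensions are allowed, the worst ratio $\alpha/\beta$ has order $\log m$.

Two results of independent interest lead to the upper bounds. Theorem 3 concerns any $d$-dimensional weak Chebyshev subspace of $L^1$ on a compact interval. Operators from it into Euclidean spaces extend to $L^1$ with a loss of $O(\sqrt{\log(d+1)})$, and it is the range of a projection of norm $O(\log(d+1))$. The general bound for $d$-dimensional subspaces is $\sqrt d$.

Theorem 4 removes the dependence on $N$ by reducing (P1), within a factor $1+\varepsilon$, to runs of $O(m^5/\varepsilon)$ nodes. Testing only $m+1$ nodes at a time loses a factor exponential in $m$; see [1, 23]. In two variables, Fefferman and Klartag [7] showed that a finiteness principle with constant arbitrarily close to one can fail.

Several ideas in the proofs come from other subjects. We use the Temperley–Lieb expansion of Rhoades and Skandera [19] and Lam [15], and we count loops with $SL_2$ matrices as Kenyon does in [14]. Proposition 1 is a discrete analogue of Weinstock's eigenvalue bound [24]. The splitting of weights in Proposition 2 is modelled on Eldan's stochastic localization [4]. The closest analogue of that proposition is the localization of electrical flows, proved with an entropy argument by Schild, Rao and Srivastava [21] and sharpened by Gurel-Gurevich, Nachmias and Sachdeva [9]. Goranci et al. [8] pass from such weighted estimates to one linear operator in the setting of graphs. Slowly varying partitions of unity were used for almost optimal extension by Fefferman [6].

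Section 2 restates (P1) in terms of operators and records the facts on total positivity that we need. Section 3 proves the upper bounds, Section 4 gives the examples that match them, and Section 5 discusses their limitations.

## 2 Formulation as an Extension Problem

For $0\le i\le N-m$, let $B_i$ be the B-spline with knots $t_i,\dots,t_{i+m}$ and integral one. Peano's formula reads

$$
m!\,[t_i,\dots,t_{i+m}]z=\int B_i\,z^{(m)} .
$$

Data with all $D_i(p)=0$ are the values of a polynomial of degree less than $m$. Therefore $u\in L^\infty(\mathbb R;\mathbb R^n)$ is the $m$th derivative of an interpolant exactly when $\int B_iu=D_i(p)$ for all $i$. That interpolant is unique and depends linearly on $(p,u)$.

Let $\mathcal S\subset L^1(\mathbb R)$ be the span of the $B_i$, and define $T_p:\mathcal S\to\mathbb R^n$ by $T_pB_i=D_i(p)$. Every linear map from $\mathcal S$ to $\mathbb R^n$ arises in this way. Problem (P1) becomes

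$$
\text{(P2)}\qquad\min\|u\|_\infty\quad\text{subject to}\quad\int s\,u=T_ps\quad\text{for all }s\in\mathcal S .
$$

The minimum exists by weak-$*$ compactness.

**Fact 1**

(a) *$\alpha(p)$ is the least norm of an extension of $T_p$ to $L^1(\mathbb R)$, and $\beta(p)=\|T_p\|$.*

(b) *A linear scheme with factor $\lambda$ exists if and only if there is a projection of $L^1(\mathbb R)$ onto $\mathcal S$ of norm at most $\lambda$.*

*Proof.* Operators $L^1\to\mathbb R^n$ are the maps $s\mapsto\int su$, and their norm is $\|u\|_\infty$. This gives the first claim in (a). The Hahn–Banach theorem gives $\alpha(\langle a,p\rangle)=\|\langle a,T_p\,\cdot\,\rangle\|$, and the second claim follows.

A scheme with finite factor has $(Lp)^{(m)}=0$ when all $D_i(p)$ vanish. So $(Lp)^{(m)}=\sum_iD_i(p)h_i$, where $h_i\in L^\infty$ and $\int h_iB_j=\delta_{ij}$. Such families $(h_i)$ also parametrize the bounded projections $Pf=\sum_i(\int fh_i)B_i$ onto $\mathcal S$. If $u$ is feasible in (P2), then $P^*u=(Lp)^{(m)}$. Every $u$ is feasible for some $p$, so the best factor of $L$ is $\|P^*\|=\|P\|$. $\square$

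### 2.1 Total positivity

A $d$-dimensional space of continuous functions on a compact interval is *weak Chebyshev* if it has a basis with $\det(v_i(s_j))\ge0$ whenever $s_1<\dots<s_d$. Equivalently, none of its elements changes sign more than $d-1$ times [10]. The space $\mathcal S$ is weak Chebyshev on $[t_0,t_N]$; see [11] or [3, Chapter 5].

A $d$-dimensional subspace of $\mathbb R^M$ is *totally nonnegative* if it is the column space of an $M\times d$ matrix whose maximal minors are all nonnegative. We write $\Delta_I$ for the minor with row set $I$.

A *pairing* $(\tau,C)$ consists of a noncrossing perfect matching $\tau$ of a set $U\subset\{1,\dots,M\}$ and a set $C\subset\{1,\dots,M\}\setminus U$, with $|U|+2|C|=2d$. It is *compatible* with $d$-element sets $I,J$ if $C=I\cap J$, $U=I\triangle J$, and every chord of $\tau$ joins $I\setminus J$ to $J\setminus I$. The following result rests on Postnikov's parametrization [18].

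**Theorem 2** (Lam [15, Theorems 2.1 and 3.1]) *Suppose that an $M\times d$ matrix of rank $d$ has all $\Delta_I\ge0$. Then there are numbers $F_{\tau,C}\ge0$ such that, for all $I$ and $J$,*

$$
\Delta_I\Delta_J=\sum_{(\tau,C)\text{ compatible with }I,J}F_{\tau,C}.
$$

## 3 Results

### 3.1 Orthogonal Projections onto Totally Nonnegative Subspaces

In this subsection $K$ is the orthogonal projection onto a totally nonnegative subspace of $\mathbb R^M$. We call $a\in\{0,\dots,M\}$ a *cut* and picture it between the indices $a$ and $a+1$. For cuts $a\le b$, let $X_{ab}$ be the submatrix of $K$ with rows $x\le a$ and columns $y>b$. Define

$$
g(a,b):=\sum_{x\le a,\ y>b}K_{xy}^2,\qquad\delta(a,b):=\det\big(\mathrm{Id}-2X_{ab}X_{ab}^T\big),
$$

and extend both functions symmetrically.

**Fact 2**

(a) *$0<\delta\le1$, and $\delta(0,b)=\delta(a,M)=1$.*

(b) *If $a\le s\le t\le b$, then $\delta(s,t)\le\delta(a,b)$ and*
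$$0\le g(s,t)-g(a,b)\le\tfrac12\log\frac{\delta(a,b)}{\delta(s,t)}.$$

(c) *If $s\le t$, then $\delta(s-1,t)$ and $\delta(s,t+1)$, when defined, are at most $2\delta(s,t)$.*

*Proof.* The matrix $X_{ab}$ is a submatrix of $K-\frac12\mathrm{Id}$, so its singular values satisfy $\sigma_i\le\frac12$. We have $g=\sum\sigma_i^2$ and $\delta=\prod(1-2\sigma_i^2)$, which gives (a).

Passing to a submatrix does not increase any $\sigma_i$, and $-\log(1-2y)$ has derivative at least $2$ on $[0,\frac14]$. This gives (b).

If $X'$ is $X$ with one row or column deleted, then $\sigma_{i+1}(X)\le\sigma_i(X')$. Since $1-2\sigma_1(X)^2\ge\frac12$, part (c) follows. $\square$

Fact 2 holds for every orthogonal projection. Total nonnegativity enters through the next lemma.

**Lemma 1** *If $a\le b\le c$, then $\delta(a,c)\le\delta(a,b)+\delta(b,c)$.*

*Proof.* Write $K=QQ^T$, where $Q$ has orthonormal columns and minors $\Delta_I\ge0$, and apply Theorem 2 to $Q$.

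A *configuration* consists of two pairings $(\tau,C)$ and $(\tau',C)$ on the same set $U$. Draw $\tau$ by semicircles in the upper half-plane and $\tau'$ by semicircles in the lower half-plane. The result is a family of disjoint simple loops. Give the configuration the nonnegative weight $F_{\tau,C}F_{\tau',C}\,2^{\#\text{loops}}$. Say that a loop *surrounds* the cut $a$ if the segment $(a,a+1)$ lies inside it, and let $k_{ab}$ count the loops surrounding both $a$ and $b$. We claim that

$$
\det\big(\mathrm{Id}+\xi X_{ab}X_{ab}^T\big)=\sum_{\text{configurations}}\text{weight}\cdot(1+\xi/2)^{k_{ab}}. \tag{2}
$$

*Expansion in minors.* By the Cauchy–Binet formula, the left side of (2) is $\sum\xi^{|Y|}(\det K_{Y,Z})^2$. The sum is over $Y\subset\{1,\dots,a\}$ and $Z\subset\{b+1,\dots,M\}$ with $|Y|=|Z|$. For $|Y|=|Z|=r\le d$,

$$
\det K_{Y,Z}=\sum_I\operatorname{sgn}(Y,I)\operatorname{sgn}(Z,I)\,\Delta_{Y\cup I}\Delta_{Z\cup I}. \tag{3}
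$$

Here $I$ runs over the $(d-r)$-element sets disjoint from $Y\cup Z$, and $\operatorname{sgn}(Y,I)=(-1)^{\#\{(y,i)\in Y\times I:\ i<y\}}$.

To verify (3), let $q_I$ be the exterior product of the rows of $Q$ indexed by $I$. Since $Q^TQ=\mathrm{Id}$, the sum of $q_Iq_I^T$ over all $(d-r)$-element sets is the identity on $\bigwedge^{d-r}\mathbb R^d$. The right side of (3) is therefore $\langle *q_Y,*q_Z\rangle=\langle q_Y,q_Z\rangle=\det K_{Y,Z}$, where $*$ is the Hodge star.

Square (3), call the second summation variable $J$, and group the minors as

$$
(\Delta_{Y\cup I}\Delta_{Z\cup J})\,(\Delta_{Z\cup I}\Delta_{Y\cup J}).
$$

Theorem 2 expands the two brackets over $(\tau,C)$ and $(\tau',C)$, with $C=I\cap J$ and $U=Y\cup Z\cup(I\triangle J)$. Label each $u\in U$ by a pair of signs $(\sigma_u,\sigma'_u)$:

$$
(+,-)\text{ on }Y,\quad(-,+)\text{ on }Z,\quad(+,+)\text{ on }I\setminus J,\quad(-,-)\text{ on }J\setminus I .
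$$

Compatibility says that $\sigma$ is opposite at the ends of each chord of $\tau$, and $\sigma'$ is opposite at the ends of each chord of $\tau'$. Conversely, a labelling with these properties determines $Y,Z,I,J$. It has $|Y|=|Z|$, because $\sigma$ and $\sigma'$ both sum to zero.

*Signs.* Put $\omega_u=(-1)^j$ if $u$ is the $j$th smallest element of $U$. Elements of $C$ contribute twice to the four signs in the square of (3). The product of those signs is thus

$$
\prod_{u\in Y\cup Z}(-1)^{\#\{v\in I\triangle J:\ v<u\}}=(-1)^{1+2+\dots+2r}\prod_{u\in Y\cup Z}\omega_u=(-1)^r\prod_{u\in Y\cup Z}\omega_u .
$$

Index the rows and columns of $2\times2$ matrices by $(+,-)$, and let

$$
A=\begin{pmatrix}1&\xi\\0&1\end{pmatrix},\qquad A'=\begin{pmatrix}1&0\\-1&1\end{pmatrix}.
$$

Set $A_u=A$ for $u\le a$, $A_u=A'$ for $u>b$, and $A_u=\mathrm{Id}$ otherwise. The sign above, multiplied by $\xi^r$, equals $\prod_{u\in U}A_u^{\omega_u}(\sigma_u,\sigma'_u)$. This product vanishes on labellings for which $Y$ or $Z$ leaves its permitted range.

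*Summation along loops.* For a fixed configuration, the sum over labellings factors over the loops. A chord of a noncrossing matching joins points with opposite $\omega$. We may therefore orient each loop to cross the real axis downward where $\omega_u=1$ and upward where $\omega_u=-1$.

Each chord contributes the matrix $\Omega=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. A downward crossing contributes $A_u$, and an upward crossing contributes $(A_u^{-1})^T$. Since $\Omega(A_u^{-1})^T\Omega=A_u^{-1}$, the loop contributes the trace of the ordered product of the $A_u^{\omega_u}$.

Puncture the plane at $a+\frac13$ and $b+\frac23$. The ordered product records the signed crossings of the rays $(-\infty,a+\frac13)$ and $(b+\frac23,\infty)$. It is a representation of the fundamental group, so its trace depends only on the free homotopy class of the loop. Up to orientation, a simple loop in a twice-punctured plane is homotopic to a circle around neither puncture, one puncture, or both. The trace is $2$ in the first two cases and $\operatorname{tr}(AA'^{-1})=2+\xi$ in the last. This proves (2).

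*Conclusion.* Taking $\xi=-2$ shows that $\delta(a,b)$ is the total weight of the configurations with $k_{ab}=0$. Suppose that one loop surrounds $a$ and $b$, and one surrounds $b$ and $c$. They are equal or nested, so the outer one surrounds $a$ and $c$. Hence $k_{ac}=0$ implies $k_{ab}=0$ or $k_{bc}=0$, and the lemma follows. $\square$

For $f\in\mathbb R^M$, define the energy

$$
\mathcal E(f):=\sum_{x<y}K_{xy}^2(f_x-f_y)^2=\|(\mathrm{Id}-K)\operatorname{diag}(f)K\|_F^2, \tag{4}
$$

where $\|\cdot\|_F$ is the Frobenius norm. The second equality follows from $K_{xx}=\sum_yK_{xy}^2$.

**Proposition 1** *Let $w$ be a probability vector with all $w_x\le\frac1{20}$. There is $f\in[0,1]^M$ with $\mathcal E(f)\le4$ whose variance under $w$ is at least $\frac19$.*

*Proof.* Write $w(s,t]=\sum_{s<x\le t}w_x$. Let $\rho$ be the minimum of $\delta(s,t)$ over cuts with $w(s,t]\ge\frac15$. Choose a minimizing pair $b<c$ with $c-b$ least. By Fact 2(b), $w(b,c-1]<\frac15$, so $w(b,c]<\frac14$.

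Let $e$ be the least cut with $e\ge c$ and $\delta(c,e)\ge\rho$; it exists by Fact 2(a). Then

$$
\delta(c,e)\le2\rho,\qquad w(c,e]<\tfrac14 .
$$

If $e=c$, this follows from $\delta(c,c)\le\delta(b,c)$. Otherwise $\delta(c,e-1)<\rho$, and we use Fact 2(c) and the definition of $\rho$.

Symmetrically, let $a$ be the greatest cut with $a\le b$ and $\delta(a,b)\ge\rho$. Then $\delta(a,b)\le2\rho$ and $w(a,b]<\frac14$. Lemma 1 gives $\delta(a,e)\le5\rho$.

For $0<r\le1$, let $t(r)$ be the least cut $t\in[c,e]$ with $\delta(c,t)\ge r\rho$. We claim that

$$
\delta(t(r),t(r'))\ge\tfrac12\rho\,|r-r'|. \tag{5}
$$

Let $r<r'$, $s=t(r)$ and $t=t(r')$. If $s=c$, then $\delta(s,t)\ge r'\rho$. If $s>c$, Lemma 1 and Fact 2(c) give

$$
r'\rho\le\delta(c,s-1)+\delta(s-1,t)<r\rho+2\delta(s,t).
$$

This proves (5).

Let $\mu$ be the distribution of $t(r)$ for $r$ uniform in $(0,1]$. Put $\tilde g=g-g(a,e)$, which is nonnegative on $[a,e]^2$. By Fact 2(b) and (5),

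$$
\iint\tilde g\,d\mu\,d\mu\le\frac12\int_0^1\!\!\int_0^1\log\frac{10}{|r-r'|}\,dr\,dr'=\frac12\Big(\log10+\frac32\Big)<2 .
$$

The mirror construction gives a probability measure $\mu'$ on the cuts in $[a,b]$ with the same bound.

Set $\nu=\mu'-\mu$ and $f_x=\nu\{s:s<x\}$. Then $0\le f\le1$, with $f=1$ on $(b,c]$ and $f=0$ outside $(a,e]$. These two sets have mass at least $\frac15$ and $\frac14$. The variance is therefore at least $\min_y\big(\frac15(1-y)^2+\frac14y^2\big)=\frac19$.

For $x<y$ we have $f_y-f_x=\nu\{s:x\le s<y\}$. Expanding the squares in (4) gives $\mathcal E(f)=\iint g\,d\nu\,d\nu$. As $\nu$ has total mass zero, we may replace $g$ by $\tilde g$. The mixed terms are then nonpositive, so $\mathcal E(f)\le4$. $\square$

### 3.2 Extension from Weak Chebyshev Spaces

Let $V\subset\mathbb R^M$ be totally nonnegative, with basis matrix $G$. For $w$ with positive entries, put $W=\operatorname{diag}(w)$ and

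$$
R_w:=G(G^TW^{-1}G)^{-1}G^T=W^{1/2}K_wW^{1/2}.
$$

Here $K_w$ is the orthogonal projection onto $W^{-1/2}V$, which is again totally nonnegative. The matrix $R_w$ is independent of the basis and homogeneous of degree one in $w$.

For a positive semidefinite matrix $D$ with range in $V$, define

$$
\pi(D):=\inf\Big\{\sum_j\|\psi_j\|_1^2:\ D=\sum_j\psi_j\psi_j^T,\ \psi_j\in V\Big\},
$$

where the sums are finite. This function is subadditive and positively homogeneous. If $w$ is a probability vector, then $\|\psi\|_1^2\le\psi^TW^{-1}\psi$, and hence

$$
\pi(D)\le\operatorname{tr}(W^{-1}D). \tag{6}
$$

In particular $\pi(R_w)\le\dim V$. The next result replaces the dimension by the entropy $H(w)=-\sum_xw_x\log w_x$.

**Proposition 2** *For every positive probability vector $w$, we have $\pi(R_w)\le20+100H(w)$.*

*Proof.* Put $\Psi(w)=\pi(R_w)-100H(w)$. Its supremum $\Psi^*$ over positive probability vectors is finite. Fix such a vector $w$.

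*Case 1: some $w_x>\frac1{20}$.* Write $w=\frac{19}{20}w'+\frac1{20}e_x$, where $e_x$ is the $x$th unit vector and $w'$ is a positive probability vector. Lowering one entry of $w$ adds a positive semidefinite matrix of rank at most one to $G^TW^{-1}G$. So $D=R_w-\frac{19}{20}R_{w'}$ has rank at most one, and

$$
0\preceq W^{-1/2}DW^{-1/2}\preceq K_w .
$$

By (6), $\pi(D)\le1$. Concavity gives $H(w)\ge\frac{19}{20}H(w')$. Thus $\Psi(w)\le1+\frac{19}{20}\Psi^*$.

*Case 2: all $w_x\le\frac1{20}$.* Apply Proposition 1 to $K_w$ and subtract from $f$ its mean under $w$. Then $|f_x|\le1$, $\sum w_xf_x^2\ge\frac19$ and $\mathcal E(f)\le4$. The vectors $w^\pm_x=(1\pm\frac12f_x)w_x$ are positive probability vectors.

Let the columns of $Q$ and $Q'$ be orthonormal bases of the range and kernel of $K_w$. Put $\Phi=\operatorname{diag}(f)$, $Y=Q'^T\Phi Q$ and $\Phi'=Q'^T\Phi Q'$. The Schur complement formula gives

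$$
\big(Q^T(\mathrm{Id}\pm\tfrac12\Phi)^{-1}Q\big)^{-1}=\mathrm{Id}\pm\tfrac12Q^T\Phi Q-\tfrac14Y^T(\mathrm{Id}\pm\tfrac12\Phi')^{-1}Y .
$$

The last term is absent if $V=\mathbb R^M$. Taking $G=W^{1/2}Q$ and averaging over the two signs, we obtain

$$
D:=R_w-\tfrac12(R_{w^+}+R_{w^-})=\tfrac14\,W^{1/2}QY^T\big(\mathrm{Id}-\tfrac14\Phi'^2\big)^{-1}YQ^TW^{1/2}\succeq0 .
$$

By (4) and (6), $\pi(D)\le\frac13\|Y\|_F^2=\frac13\mathcal E(f)\le\frac43$.

The inequality $(1+y)\log(1+y)+(1-y)\log(1-y)\ge y^2$ gives

$$
H(w)-\tfrac12\big(H(w^+)+H(w^-)\big)\ge\tfrac18\sum_xw_xf_x^2\ge\tfrac1{72}.
$$

Thus $\Psi(w)\le\Psi^*+\frac43-\frac{100}{72}=\Psi^*-\frac1{18}$.

The two cases give $\Psi^*\le\max\{1+\frac{19}{20}\Psi^*,\ \Psi^*-\frac1{18}\}$, which forces $\Psi^*\le20$. $\square$

**Theorem 3** *Let $\mathcal V$ be a weak Chebyshev space of dimension $d\ge1$ on a compact interval, with the $L^1$ norm. Put $\kappa(d)=20+100\log(2d^2)$.*

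(a) *For every $n$, each linear map $T$ from $\mathcal V$ to the Euclidean space $\mathbb R^n$ has an extension to $L^1$ of norm at most $2\sqrt{\kappa(d)}\,\|T\|$.*

(b) *There is a projection of $L^1$ onto $\mathcal V$ of norm at most $2\kappa(d)$.*

*Proof.* Let $M=2d^2$ and $\kappa=\kappa(d)$. We first prove both statements, without the factor $2$, for a totally nonnegative $V\subset\ell_1^M$. For a positive probability vector $w$, the matrix $P_w=R_wW^{-1}$ is a projection onto $V$. Proposition 2 gives $\pi(R_w)\le\kappa$.

Suppose that $\|T\|\le1$, and let $R_w=\sum_j\psi_j\psi_j^T$ with $\psi_j\in V$. Since $P_wWP_w^T=R_w$,

$$
\sum_xw_x\|TP_we_x\|^2=\sum_j\|T\psi_j\|^2\le\sum_j\|\psi_j\|_1^2 .
$$

Also,

$$
\sum_xw_x\|P_we_x\|_1=\sum_{x,y}|(R_w)_{xy}|\le\sum_j\|\psi_j\|_1^2 .
$$

Both left sides are therefore at most $\kappa$.

The extensions $\widetilde T$ of $T$ form an affine set. The function $\sum_xw_x\|\widetilde Te_x\|^2$ is convex in $\widetilde T$ and linear in $w$. The minimax theorem, with $w$ in the closed simplex, gives

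$$
\inf_{\widetilde T}\|\widetilde T\|^2=\inf_{\widetilde T}\max_x\|\widetilde Te_x\|^2=\max_w\,\inf_{\widetilde T}\sum_xw_x\|\widetilde Te_x\|^2\le\kappa .
$$

The bound covers $w$ with zero entries, because for each $\theta>0$ such a vector is dominated by $1+\theta$ times a positive probability vector. The infimum on the left is attained by compactness. The same argument, applied to $\sum_xw_x\|Pe_x\|_1$ on the affine set of projections onto $V$, gives a projection of norm at most $\kappa$.

We now discretize $\mathcal V$. Take an Auerbach basis, so that the basis elements and their coefficient functionals have norm one. Let $h$ be the sum of the absolute values of its elements. Then $\int h=d$, and $|v|\le\|v\|_1h$ for $v\in\mathcal V$. Divide the interval into consecutive pieces $I_1,\dots,I_M$ with $\int_{I_x}h=1/(2d)$. The map $\mathcal Av=(\int_{I_x}v)_x$ is a contraction from $L^1$ to $\ell_1^M$.

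An element $v\in\mathcal V$ changes sign inside at most $d-1$ pieces. Hence

$$
\|\mathcal Av\|_1\ge\|v\|_1-\frac{d-1}{2d}\|v\|_1\ge\tfrac12\|v\|_1 .
$$

So $\mathcal A$ maps $\mathcal V$ onto a $d$-dimensional space $V$, with an inverse $\mathcal B:V\to\mathcal V$ of norm at most $2$. The space $V$ is totally nonnegative, since its minors are integrals of $\det(v_i(s_j))$ over products of ordered pieces.

For (a), extend $T\mathcal B$ to $\ell_1^M$ and compose with $\mathcal A$. For (b), take $\mathcal BP\mathcal A$, where $P$ is the projection onto $V$ found above. $\square$

### 3.3 Interpolation with Any Number of Points

Applied directly to $\mathcal S$, Theorem 3 gives bounds in terms of $\log N$. To replace $N$ by a power of $m$, we join local interpolants. This requires a cutoff whose cost is polynomial in $m$, however the nodes are spaced.

**Lemma 2** *Let $E\subset\mathbb R$ have $384m^4$ points. There is a nondecreasing $\varphi\in C^m(\mathbb R)$, equal to $0$ on $(-\infty,\min E]$ and to $1$ on $[\max E,\infty)$, such that*

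$$
\|(\varphi y)^{(m)}-\varphi\,y^{(m)}\|_\infty\le27m\,\|y^{(m)}\|_\infty
$$

*for every curve $y$ that vanishes on $E$ and has Lipschitz $(m-1)$st derivative.*

*Proof.* Divide $E$ into $384m^3$ groups of $m$ consecutive points. One group has diameter at most $\operatorname{diam}E/(384m^3)$. The statement is invariant under increasing affine changes of variable. It is also invariant under reflection, if $\varphi(t)$ is replaced by $1-\varphi(-t)$.

We may therefore assume that the left end of this group is at distance at least $\frac12\operatorname{diam}E$ from $\max E$, and that its convex hull is $[0,\eta]$ with $\eta=1/(24m^2)$. Then $\max E\ge192m^3\eta=8m$.

Put $r=1/(8m)$, $R=8m$ and

$$
h(\zeta)=\Big(\frac{\zeta-r}{\zeta+r}\Big)^m\Big(\frac{R-\zeta}{R+\zeta}\Big)^m\frac1{(1+\zeta)^2},\qquad\psi(\zeta)=\frac{\int_r^\zeta h}{\int_r^Rh}.
$$

Both functions are holomorphic for $\operatorname{Re}\zeta>-r$, and $h\ge0$ on $[r,R]$. On $[1,2]$ the first two factors of $h$ are at least $\frac34$ and $\frac12$, so $\int_r^Rh\ge\frac1{16}$.

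For $\operatorname{Re}\zeta\ge0$ we have $|h(\zeta)|\le(1+|\zeta|^2)^{-1}$. Integrating from $r$ to $0$ and then along a ray gives $|\psi|\le16(r+\pi/2)<27$ in that half-plane.

Let $\varphi$ equal $0$ to the left of $r$, $\psi$ on $[r,R]$, and $1$ to the right of $R$. It is $C^m$, since $h$ has zeros of order $m$ at $r$ and $R$.

By applying linear functionals, we may assume that $y$ is scalar and $\|y^{(m)}\|_\infty\le1$. Only points $x\in(r,R)$ need attention. Let $q_x$ be the Taylor polynomial of $y$ at $x$ of degree $m-1$. Leibniz's rule gives, for almost every such $x$,

$$
(\varphi y)^{(m)}(x)-\varphi(x)y^{(m)}(x)=(\psi q_x)^{(m)}(x). \tag{7}
$$

Differentiation with respect to the base point shows that

$$
q_x(\zeta)=q_0(\zeta)+\int_0^x\frac{(\zeta-s)^{m-1}}{(m-1)!}\,y^{(m)}(s)\,ds .
$$

By Rolle's theorem, $y^{(i)}$ has $m-i$ zeros in $[0,\eta]$ for $0\le i<m$. The interpolation remainder formula then gives $|y^{(i)}(0)|\le\eta^{m-i}/(m-i)!$.

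Let $\zeta$ be purely imaginary. Since $\eta\le x/(3m)$, we have $|\zeta|+\eta\le(1+\frac1{3m})|\zeta-x|$. Consequently

$$
|q_0(\zeta)|\le\frac{(|\zeta|+\eta)^m-|\zeta|^m}{m!}\le\frac{\eta\,(|\zeta|+\eta)^{m-1}}{(m-1)!}\le\frac{x\,|\zeta-x|^{m-1}}{(m-1)!}.
$$

Also $|\zeta-s|\le|\zeta-x|$ for $0\le s\le x$. Hence $|q_x(\zeta)|\le2x|\zeta-x|^{m-1}/(m-1)!$.

Apply Cauchy's formula for the $m$th derivative on large half-discs in the right half-plane. The integrand is $O(|\zeta|^{-2})$, so only the imaginary axis contributes in the limit. We obtain

$$
|(\psi q_x)^{(m)}(x)|\le\frac{m!}{2\pi}\cdot\frac{27\cdot2x}{(m-1)!}\int_{-\infty}^\infty\frac{ds}{x^2+s^2}=27m .
$$

Together with (7), this proves the lemma. $\square$

The following construction divides the cost of each cutoff among many overlapping local interpolants.

**Algorithm 1**

**Step 0** Given $0<\varepsilon\le1$, set $b=384m^4$ and $\ell=\lceil54m/\varepsilon\rceil$. If $N+1\le(\ell+1)b$, treat all nodes as one window, return an interpolant for that window, and stop.

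**Step 1** Let $k=\lfloor(N+1)/b\rfloor$. Divide the nodes, in order, into blocks $E_1,\dots,E_k$ of size $b$ and a possibly empty remainder $E_{k+1}$. Let all other $E_j$ be empty. For $1\le j\le k$, take $\varphi_j$ from Lemma 2 applied to $E_j$. Put $\varphi_j\equiv1$ for $j\le0$ and $\varphi_j\equiv0$ for $j>k$.

**Step 2** For $1-\ell\le j\le k$, choose a curve $z_j$ that interpolates the data on the window $E_j\cup\dots\cup E_{j+\ell}$.

**Step 3** Return $z=\sum_j\chi_jz_j$, where $\chi_j=(\varphi_j-\varphi_{j+\ell})/\ell$.

**Theorem 4** *The curve returned by Algorithm 1 interpolates $p$, and*

$$
\|z^{(m)}\|_\infty\le(1+\varepsilon)\max_j\|z_j^{(m)}\|_\infty .
$$

*In particular, $\alpha(p)\le(1+\varepsilon)\max_E\alpha(p|_E)$ for $0<\varepsilon\le1$, where $E$ ranges over runs of at least $m+1$ and at most $21120\,m^5/\varepsilon$ consecutive nodes.*

*Proof.* The case of one window is immediate. Otherwise, $\varphi_j(t)$ is nonincreasing in $j$. So $\chi_j\ge0$, and $\sum_j\chi_j=1$ by telescoping. The function $\chi_j$ vanishes at every node outside the $j$th window. Hence $z$ interpolates $p$.

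For $1\le i\le k$, the curve $y_i=z_i-z_{i-\ell}$ vanishes on $E_i$. Rearranging gives $\ell z=\sum_{j\le0}z_j+\sum_{i=1}^k\varphi_iy_i$. Therefore

$$
z^{(m)}=\sum_j\chi_jz_j^{(m)}+\frac1\ell\sum_{i=1}^k\Big((\varphi_iy_i)^{(m)}-\varphi_iy_i^{(m)}\Big).
$$

The first sum is a convex combination. The terms of the second are supported in the convex hulls of the blocks, which are disjoint. By Lemma 2 they contribute at most $(54m/\ell)\max_j\|z_j^{(m)}\|_\infty$, and $54m/\ell\le\varepsilon$.

Every window contains a full block and has at most $(\ell+1)b\le21120\,m^5/\varepsilon$ nodes. Choosing each $z_j$ optimally gives the last statement. $\square$

**Theorem 5** *Let $N\ge m\ge2$, let the nodes be arbitrary, and put $\kappa_m=2100+1000\log m$.*

(a) *For all $n$ and all data in the Euclidean space $\mathbb R^n$,*
$$\beta(p)\le\alpha(p)\le\min\{\sqrt n,\ 4\sqrt{\kappa_m}\}\,\beta(p).$$

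(b) *There is a linear scheme $L$ with factor $4\kappa_m$ such that each value $(Lp)(t)$ depends on the data at $O(m^5)$ consecutive nodes. Applied coordinatewise, it satisfies*
$$\|(Lp)^{(m)}\|_\infty\le4\kappa_m\,\beta(p)\le4\kappa_m\,\alpha(p).$$
*This holds for every $n$ and every norm on $\mathbb R^n$, with $\beta$ defined by the dual unit sphere.*

*Proof.* Run Algorithm 1 with $\varepsilon=1$. The spline space of each window is weak Chebyshev of dimension $d\le21120m^5$, so $\kappa(d)\le\kappa_m$. Restricting the data to a window increases neither $\alpha$ nor $\beta$.

(a) By Fact 1(a) and Theorem 3(a), we can choose $\|z_j^{(m)}\|_\infty\le2\sqrt{\kappa_m}\,\beta(p)$. Theorem 4 then gives $\alpha(p)\le4\sqrt{\kappa_m}\,\beta(p)$. The other two inequalities were noted in Section 1.

(b) By Fact 1(b) and Theorem 3(b), each window has a linear scheme with factor $2\kappa_m$. Use these schemes in Step 2. The cutoffs depend only on the nodes, so the result is linear in $p$, and Theorem 4 gives the factor $4\kappa_m$.

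At a given $t$, at most one $\varphi_j(t)$ lies strictly between $0$ and $1$. So the indices with $\chi_j(t)\ne0$ lie among $\ell+1$ consecutive integers. Their windows lie in a run of at most $(2\ell+1)b=O(m^5)$ nodes.

Finally, $\langle a,Lp\rangle=L\langle a,p\rangle$ for every linear functional $a$. Taking the supremum over the dual unit sphere gives the estimate for curves. $\square$

## 4 Examples and Sharpness

Both examples use $2m$ nodes, of which the first $m$ are close to $-1$ and the rest are close to $1$. Let $\Pi$ be the space of polynomials of degree less than $m$ on $[-1,1]$, extended by zero.

As the nodes coalesce, $B_i$ converges in $L^1(\mathbb R)$ to a positive multiple of $(1+t)^i(1-t)^{m-1-i}$ on $[-1,1]$. These limits form a basis of $\Pi$. We can therefore fix distinct nodes and a linear bijection $\iota:\Pi\to\mathcal S$ with

$$
\|\iota v-v\|_1\le\gamma\|v\|_1,\qquad\gamma=\frac1{2m+2}. \tag{8}
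$$

The map $v\mapsto v(\cos\theta)\sin\theta$ is an isometry of $L^1[-1,1]$ onto $L^1[0,\pi]$. It sends the Chebyshev polynomial $U_{k-1}$ to $\sin k\theta$, and so it identifies $\Pi$ with the sine polynomials of degree at most $m$.

**Example 1** (Curves and their scalar projections.) Let $q=\min\{n,\lfloor\log_2m\rfloor\}$, and put $k_j=m+1-2^j$ for $1\le j\le q$. Define $T:\Pi\to\mathbb R^q\subset\mathbb R^n$ by

$$
T\Big(\sum_{k=1}^mb_kU_{k-1}\Big)=(b_{k_1},\dots,b_{k_q}).
$$

Paley's inequality [17] states that $(\sum_j|\hat f(2^j)|^2)^{1/2}\le C\|f\|_1$ for all $f$ in the Hardy space $H^1$. The function $f=e^{i(m+1)\theta}\sum_kb_k\sin k\theta$ belongs to $H^1$ and has $|\hat f(2^j)|=\frac12|b_{k_j}|$ for $1\le j\le q$. Hence $\|T\|\le C_0$ for an absolute constant $C_0$.

Choose data with $T_p=T\iota^{-1}$. Then $0<\beta(p)\le2C_0$. Put $v_j=U_{k_j-1}$, so that $\|v_j\|_1=2$. If $u$ is feasible in (P2), its $j$th component satisfies $\int(\iota v_j)u_j=1$. By (8),

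$$
q\le\|u\|_\infty\Big(\int\Big(\sum_jv_j^2\Big)^{1/2}+2q\gamma\Big)\le\|u\|_\infty(\pi\sqrt q+2q\gamma)\le4\sqrt q\,\|u\|_\infty .
$$

Thus $\alpha(p)/\beta(p)\ge\sqrt q/(8C_0)$. With Theorem 5(a), this proves the first relation in (1).

**Example 2** (Linear schemes.) Suppose that the same nodes admit a linear scheme with factor $\lambda$. We show that

$$
\lambda\ge\pi^{-2}\log m-\tfrac14 . \tag{9}
$$

We may assume that $\lambda\le m$. Let $P$ be the projection from Fact 1(b). For $v\in\Pi$, (8) gives

$$
\|Pv-v\|_1\le(1+\lambda)\gamma\|v\|_1\le\tfrac12\|v\|_1 .
$$

So $P|_\Pi:\Pi\to\mathcal S$ has an inverse of norm at most $2$. Then $(P|_\Pi)^{-1}P$ projects $L^1[-1,1]$ onto $\Pi$ with norm at most $2\lambda$.

We now use the classical averaging argument; see [3, Chapter 9]. Transfer this projection to the odd functions on the circle, precede it by taking the odd part, and average its conjugates by rotations. The result has norm at most $2\lambda$. It is the Fourier multiplier equal to $\frac12$ for $1\le|k|\le m$ and to $0$ otherwise.

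The Lebesgue constant of the $m$th Fourier partial sum is at least $4\pi^{-2}\log m$. Hence $2\lambda\ge\frac12(4\pi^{-2}\log m-1)$, which is (9). Since also $\lambda\ge1$, this and Theorem 5(b) prove the second relation in (1).

**Remark 1** For these nodes, give $\mathbb R^m$ a norm that makes it isometric to $\mathcal S$, and choose $p$ so that $T_p$ is the isometry. Then $\beta(p)=1$, while $\alpha(p)$ is the least norm of a projection onto $\mathcal S$. By (9) and Theorem 5(b), the worst ratio $\alpha/\beta$ over all norms and dimensions has order $\log m$.

## 5 Discussion and Conclusion

Optimal curves in $\mathbb R^n$ can look quite different from scalar perfect splines, but their optimal values are close. Whatever the dimension and the nodes, the scalar problems determine the value of (P1) within a factor of order $\sqrt{\log m}$. A fixed local linear scheme achieves that value within a factor of order $\log m$. Neither order can be lowered. The exponential constant in Theorem 1 thus comes from measuring the data by individual divided differences. It disappears when an interpolant is compared with the true optimum.

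Our absolute constants are large, and Theorem 5 is a statement about growth in $m$. For the acceleration problem $m=2$ of [13], Favard's factor $2$ remains much better. Theorem 4 is informative there too, since it reduces any number of nodes to independent problems with $O(1/\varepsilon)$ nodes each. The local schemes come from a finite-dimensional convex minimization that depends only on the nodes. We have no closed form for them and have not studied their numerical stability.

Three questions remain open here. The first is to find the leading constants in (1). The second is to find the true window length in Theorem 4, where we have no reason to think that $m^5/\varepsilon$ is sharp. The third is whether, for the $L^r$ version of (P1) with fixed $1<r<\infty$, there are linear schemes with a factor independent of $m$.

## References

[1] C. de Boor, How small can one make the derivatives of an interpolating function?, *J. Approx. Theory* 13 (1975), 105–116.

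[2] C. de Boor, A smooth and local interpolant with "small" $k$-th derivative, in *Numerical Solutions of Boundary Value Problems for Ordinary Differential Equations*, Academic Press, 1975.

[3] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[4] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* 23 (2013).

[5] J. Favard, Sur l'interpolation, *J. Math. Pures Appl.* (9) 19 (1940), 281–306.

[6] C. Fefferman, The $C^m$ norm of a function with prescribed jets I and II, *Rev. Mat. Iberoam.* 26 (2010) and 25 (2009).

[7] C. Fefferman and B. Klartag, An example related to Whitney extension with almost minimal $C^m$ norm, *Rev. Mat. Iberoam.* 25 (2009).

[8] G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva and A. R. Sricharan, Electrical flows for polylogarithmic competitive oblivious routing, arXiv:2303.02491.

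[9] O. Gurel-Gurevich, A. Nachmias and S. Sachdeva, paper on the optimal localization bound for electrical flows, 2026; result as quoted in *Single electrical routing is an optimal oblivious routing*, arXiv:2612.36280.

[10] R. C. Jones and L. A. Karlovitz, Equioscillation under nonuniqueness in the approximation of continuous functions, *J. Approx. Theory* 3 (1970).

[11] S. Karlin, *Total Positivity*, Vol. I, Stanford University Press, 1968.

[12] S. Karlin, Interpolation properties of generalized perfect splines and the solutions of certain extremal problems. I, *Trans. Amer. Math. Soc.* 206 (1975).

[13] C. Y. Kaya and J. L. Noakes, Finding interpolating curves minimizing $L^\infty$ acceleration in the Euclidean space via optimal control theory, *SIAM J. Control Optim.* 51 (2013), 442–464.

[14] R. Kenyon, Conformal invariance of loops in the double-dimer model, *Comm. Math. Phys.* 326 (2014).

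[15] T. Lam, Dimers, webs, and positroids, *J. London Math. Soc.* 92 (2015); theorem numbers as in arXiv:1404.3317.

[16] C. A. Micchelli, Curves from variational principles, *RAIRO Modél. Math. Anal. Numér.* 26 (1992), 77–93.

[17] R. E. A. C. Paley, On the lacunary coefficients of power series, *Ann. of Math.* 34 (1933).

[18] A. Postnikov, Total positivity, Grassmannians, and networks, arXiv:math/0609764.

[19] B. Rhoades and M. Skandera, Temperley–Lieb immanants, *Ann. Comb.* 9 (2005).

[20] K. Scherer and A. Yu. Shadrin, New upper bound for the B-spline basis condition number II, *J. Approx. Theory* 99 (1999), 217–229.

[21] A. Schild, S. Rao and N. Srivastava, Localization of electrical flows, arXiv:1708.01632.

[22] A. Yu. Shadrin, The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture, *Acta Math.* 187 (2001), 59–137.

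[23] P. Shvartsman, Extension criteria for homogeneous Sobolev space of functions of one variable, arXiv:1812.00817.

[24] R. Weinstock, Inequalities for a classical eigenvalue problem, *J. Rational Mech. Anal.* 3 (1954).

[25] Y. Zhong, An improvement on B-spline basis condition number, arXiv:2606.12270.
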